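# Can it hurt to know more? On greedy equivalence search with background knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy equivalence search (GES) is consistent, but the proof no longer applies once the search is confined to graphs that agree with background knowledge. We characterise the knowledge under which the confined search remains consistent, whatever baseline variables accompany the data. The criterion can be checked in polynomial time, and it covers every set of required and forbidden edges and every partial order. Edge knowledge is safe exactly when all maximal admissible DAGs are Markov equivalent. A partial order is safe exactly when no four variables contain just one comparable pair. The positive direction extends Meek's conjecture to restricted search spaces. In the other direction, a single correct constraint can make the conjecture false and cause GES to replace a tree by a graph with quadratically many edges.

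## 1 Introduction

Greedy equivalence search learns the Markov equivalence class of a directed acyclic graph (DAG) by first inserting and then deleting single edges. Its consistency rests on a conjecture of Meek (1997), proved by Chickering (2002). If the model of one DAG is contained in that of another, then edge insertions and covered edge reversals turn the first DAG into the second.

In applications, some edges are often known to be present or absent, and some variables are known to precede others. A natural response is to remove every graph that contradicts this knowledge from the search space (de Campos and Castellano, 2007), and implementations of GES offer options of this kind (Kalisch et al., 2012; Ramsey et al., 2017). If the knowledge is correct, the true DAG is not removed. However, the graphs through which the search would have reached it may be.

Both outcomes are known to occur. Larsen et al. (2025) prove consistency when the variables are divided into temporal tiers. Nandy et al. (2018) give an example in which restricting the adjacencies destroys consistency. To our knowledge, no criterion separating these cases is available, and the question is open even for a single constraint on the order of two variables.

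We give such a criterion. It consists of three graphical conditions, two that govern the forward phase and a third that is needed for the backward phase. When they hold, Meek's conjecture is true inside the restricted search space and the search is consistent. When one fails, we construct faithful distributions, on the given variables and some baseline variables, for which the search returns a wrong answer with probability tending to one.

Section 2 defines the restricted search. Section 3 treats Meek's conjecture, and Section 4 gives the characterisation and its consequences. Earlier work is discussed in Section 5. The Supplement contains terminology (Section A), the published results that we use (Section B) and all proofs (Sections C and D).

## 2 Background knowledge and restricted search

For DAGs on a common node set V, we write G ≤ H if every d-separation of H also holds in G.

### 2.1 Admissible graphs

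**Definition 1 (Admissible DAG).** *Background knowledge* K = (R, F, ≺) consists of a set R of required edges, a set F of forbidden edges and a strict partial order ≺ on V. A DAG is *admissible* if it contains all of R, contains nothing from F, and has a topological order that extends ≺.

We take x ≺ y for every required edge x → y, which does not change the admissible DAGs. A relation x ≺ y is *immediate* if no node lies strictly between x and y.

**Assumption 1.** The data are i.i.d. from a distribution that is Markov and faithful to an admissible DAG.

**Assumption 2.** If x ≺ y is immediate, then x → y is not forbidden.

Assumption 2 holds automatically for the two usual formats:

- *Edge knowledge* (Meek, 1995a), where R and F are arbitrary and ≺ is the transitive closure of R. Tiers are included, by forbidding the edges from later to earlier tiers.
- *Order knowledge*, where ≺ is arbitrary and R = F = ∅.

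**Definition 2 (Possible edges).** An edge x → y is *possible* if it is not forbidden and y ≺ x does not hold. If both x → y and y → x are possible, the pair is *free*, and we write x ∼ y. A possible edge whose reverse is not possible is *one-way*.

An edge is possible exactly when it occurs in some admissible DAG.

### 2.2 The restricted search

Let [H] denote the set of admissible DAGs that are Markov equivalent to H.

**Algorithm 1 (Restricted GES).**

1. Start at the class of the DAG with edge set R.
2. *Forward phase.* Consider all admissible DAGs obtained by inserting one edge into a member of the current class. Move to the class of a highest-scoring one if this improves the score. Repeat until there is no improvement.
3. *Backward phase.* Do the same with deletions, and return the final class.

The algorithm is *consistent* if it returns the class of the true DAG with probability tending to one. On a very small node set, this can happen merely because there is no room for a counterexample. To obtain a property of the knowledge itself, we allow the data to include further variables that are not affected by those in V.

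**Definition 3 (Safe knowledge).** A *baseline extension* of K adds a finite, possibly empty, set W of nodes and forbids all edges from V into W. The knowledge K is *safe* if Algorithm 1 with the BIC is consistent for every baseline extension and every strictly positive distribution on finite state spaces that satisfies Assumption 1.

Our positive results will also apply to other scores, including the Gaussian BIC.

## 3 Meek's conjecture under background knowledge

We say that K has the *Meek property* if, for all admissible G ≤ H, there is a sequence of admissible DAGs from G to H in which each step inserts an edge or reverses a covered edge. One constraint is enough to destroy this property.

**Example 1 (A single constraint).** For k ≥ 1, let G_k be the tree on n = 2k + 5 nodes with edges

y → u_i ← p_i (i = 1, …, k),  y → d,  r → d,  q → w → d.

Suppose that all we know is u_k ≺ w, or alternatively that the edge w → u_k is forbidden. Define H_k by the following parent sets.

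| Node | Parents in H_k |
|---|---|
| p_1, …, p_k, q, r | none |
| d | q, r |
| u_i | q, r, d, u_1, …, u_{i−1}, p_1, …, p_i |
| w | all other nodes except y |
| y | all other nodes except q |

Both DAGs are admissible, G_k ≤ H_k, and H_k has k² + 7k + 8 > n²/4 edges. Deleting any edge of H_k destroys the relation G_k ≤ H_k. The only covered edge of H_k is u_k → w, and the constraint prevents its reversal. Hence no admissible sequence leads from G_k to H_k. In the large sample limit, H_k is a local optimum of the restricted search for every distribution faithful to G_k.

The cause of the problem is that y and d can both pass the ordered pair u_k, w, and can also pass each other. The third condition below excludes this.

**Definition 4 (Regular knowledge).** K is *regular* if the following hold.

- **(C1)** For distinct a, b, c: if a → b is possible, b ∼ c, and c ≺ a does not hold, then a → c is possible.
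- **(C2)** If there is a directed path of one-way edges from a to b, then b → a is not possible.
- **(C3)** There are no distinct u, w, y, d such that u ≺ w is immediate, u → w is not required, and the other five pairs among these nodes are free.

Regularity can be checked in O(|V|⁴) steps. The first two conditions say that the knowledge leaves a unique largest model. Call an admissible DAG *maximal* if no edge can be inserted without losing admissibility.

**Lemma 1.** *Conditions (C1) and (C2) hold if and only if all maximal admissible DAGs are Markov equivalent.*

With the third condition, we obtain a restricted version of Chickering's theorem.

**Theorem 1.** *Regular background knowledge has the Meek property.*

## 4 Characterising safe knowledge

**Theorem 2.** *Let K satisfy Assumption 2. Then K is safe if and only if it is regular. More precisely:*

*(i) If K is regular, Algorithm 1 is consistent on every baseline extension, for every score equivalent and locally consistent score. This holds for every admissible starting DAG and every rule for choosing among improving moves.*

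*(ii) If K is not regular, there are a baseline extension with |W| ≤ 5|V| + 2, an admissible DAG, and a non-empty open set of strictly positive faithful distributions in a multinomial model of that DAG, on which Algorithm 1 with the BIC returns a wrong class with probability tending to one.*

A bad local optimum does not by itself prove (ii), since the search might never visit it. We therefore show that suitable baseline variables can dictate which edges the forward phase inserts (Lemma D.1).

### 4.1 Required and forbidden edges

For edge knowledge every immediate relation is a required edge, so (C3) always holds.

**Corollary 1.** *Edge knowledge is safe if and only if all maximal admissible DAGs are Markov equivalent. In particular, required edges alone are always safe.*

Without required edges, the safe cases have an explicit form, and unsafe knowledge has a best repair.

**Corollary 2.** *A set F of forbidden edges is safe if and only if there are a partition of V into blocks B_1, …, B_m and sets P_i ⊆ B_1 ∪ … ∪ B_{i−1} such that the possible parents of each v ∈ B_i are exactly (P_i ∪ B_i) ∖ {v}. Every F has a unique largest safe subset, which can be computed in polynomial time.*

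Tiers have this form, with or without a ban on edges inside a tier. So does the knowledge that edges between clusters of variables must follow a given DAG on the clusters. In contrast, a restriction on adjacencies alone is safe only if the permitted adjacencies form a disjoint union of complete graphs. Given unsafe F, one can search under its largest safe subset and apply the remaining constraints to the output.

### 4.2 Partial orders

For order knowledge, (C1) and (C2) always hold.

**Corollary 3.** *For order knowledge, the following are equivalent.*

*(i) The order is safe.*

*(ii) Every baseline extension has the Meek property.*

*(iii) No set of four nodes contains exactly one comparable pair.*

**Example 2 (Unsynchronised records).** Suppose that the variables come from several records. The order within each record is known, but nothing is known about the order between records. With two records, any four variables contain at least two comparable pairs. The order is therefore safe, although it is generally not tiered. With three records, one of which holds at least two variables, the order is unsafe.

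### 4.3 Size and persistence of the error

The failure in Example 1 needs no knowledge about baseline variables.

**Corollary 4.** *For every odd n ≥ 7 there are a strictly positive faithful distribution on 3n + 2 variables and one correct constraint with the following property. With probability tending to one, Algorithm 1 returns a single DAG with more than n²/4 edges among n variables on which the true DAG is a tree. The constraint can be taken to be one forbidden edge or one ordered pair.*

On the same data, GES without the constraint is consistent. Some implementations alternate the two phases until neither improves the score. This does not remove the failures in the two basic formats.

**Corollary 5.** *Corollaries 2, 3 and 4 remain true if the two phases are repeated until convergence.*

## 5 Relation to other work

The closest positive result is that of Larsen et al. (2025), who develop a version of GES for tiered knowledge and prove it consistent. Theorem 2 covers tiers together with all other safe knowledge in our formats, and shows that no further case can be added.

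The closest negative result is that of Nandy et al. (2018). They show by example that restricting GES to the true skeleton or to the conditional independence graph can be inconsistent, and they restore consistency by relaxing the restriction adaptively. Wang et al. (2017) show that the interventional search of Hauser and Bühlmann (2012) is inconsistent. Example 1 differs from both, since it excludes no adjacency and involves no interventions.

Our proof of Theorem 1 follows the strategy of Chickering (2002), including his choice of the edge to reverse. The underlying operation is the arc reversal of Shachter (1986), and Peña (2011) gives a related treatment in terms of node orders. Our contribution is to identify the one configuration that can make this reversal inadmissible, and to show that it is a real obstruction. Parity distributions, which we use to direct the search, are a standard source of examples in structure learning.

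Knowledge need not be imposed as a restriction. Ejaz and Bareinboim (2025) use it to prioritise moves, and allow the search to contradict it. Schubert et al. (2026) study its use within constraint-based algorithms. Our negative results do not apply to these approaches.

## 6 Discussion

Correct background knowledge can make GES inconsistent, and whether it can do so is decidable before any data are seen. We close with the limits of this result.

First, Assumption 2 restricts how general order constraints are combined with forbidden edges. The necessity of regularity does not depend on it, but Theorem 1 does. For example, forbid all edges between {y, u_1, w, d} and two further nodes {a, b}, and impose u_1 ≺ a and b ≺ w. This knowledge is regular. Take p_1, q, r and a further node r′ as baseline variables, and add a → b ← r′ to both G_1 and H_1. The edge a → b now forces u_1 before w, and the obstruction of Example 1 returns. We have no characterisation for such combinations.

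Second, the distributions in Theorem 2(ii) have large finite state spaces. The local optimum in Example 1 also exists for Gaussian data, but we have not shown that the Gaussian search reaches it from the empty graph.

Finally, we have not analysed searches that include an additional edge-turning phase.

# Supplement

## A Terminology

**Graphs.** We write pa_H(v) for the parents of v in H, and ⊥_H for d-separation in H. Every node is its own ancestor and descendant. A set is *ancestral* if it contains the parents of its members. H[U] is the subgraph induced by U. The *moral graph* of a DAG is the undirected graph that joins every node to its parents, and any two parents of a common child. An edge x → y is *covered* if pa(y) = pa(x) ∪ {x}.

**Orders.** H ∪ ≺ is the directed graph formed by the edges of H and the pairs of ≺. A DAG that respects R and F is admissible exactly when H ∪ ≺ is acyclic. Given a linear order, pre(v) is the set of nodes before v.

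**Stability.** Let G and H be admissible.

- H is *insertion-stable* for G if v ⊥_G x | pa_H(v) whenever inserting x → v into H gives an admissible DAG.
- H is *deletion-stable* for G if v ⊥_G x | pa_H(v) ∖ {x} fails for every edge x → v of H outside R.
- H is *rigid* if no covered edge of H has a possible reverse.

## B Previous results

**(B1)** d-separation satisfies the semi-graphoid axioms, including contraction, and also composition. Given a topological order of H, we have G ≤ H if and only if

v ⊥_G pre(v) ∖ pa_H(v) | pa_H(v) for all v.

If G ≤ H, then nodes adjacent in G are adjacent in H (Pearl, 1988; Lauritzen et al., 1990).

**(B2)** A ⊥_G B | C holds if and only if C separates A from B in the moral graph of the subgraph induced by the ancestors of A ∪ B ∪ C (Lauritzen et al., 1990).

**(B3)** Reversing a covered edge gives a Markov equivalent DAG. If H and H′ are distinct and Markov equivalent, some covered edge of H is reversed in H′ (Chickering, 1995). Consequently, [H] = {H} whenever H is rigid.

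**(B4)** A score is *score equivalent* if it is constant on Markov equivalence classes. It is *locally consistent* if, with probability tending to one, inserting x → v raises it when v and x are dependent given the current parents of v, and lowers it otherwise. The BIC has both properties for strictly positive multinomial and non-degenerate Gaussian distributions (Haughton, 1988; Chickering, 2002).

**(B5)** Every DAG has a strictly positive faithful distribution on binary variables (Meek, 1995b).

## C Proofs for Section 3

### C.1 Verification of Example 1

Order the nodes as p_1, …, p_k, q, r, d, u_1, …, u_k, w, y. In G_k the nodes p_1, …, p_k, q, r are mutually d-separated. Every path from p_j to a node other than u_j passes through the childless collider u_j. Every path from q to a node other than w passes through the non-collider w. These facts give all the separations required by (B1), so G_k ≤ H_k.

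Let x → v be an edge of H_k, and consider the unique path between x and v in G_k. Its colliders are among d, u_1, …, u_k, and by the table each collider that occurs is a parent of v in H_k. Its inner non-colliders are among y and w, and neither is a parent of v when it occurs in this role. The path is thus open given pa_{H_k}(v) ∖ {x}, so H_k is deletion-stable.

The in-degrees in H_k are 0 for the roots, 2 for d, 2i + 2 for u_i, and 2k + 3 for w and y. They sum to k² + 7k + 8. The in-degree rises by exactly one along a covered edge, which leaves only u_k → w and u_k → y. The former is covered. The latter is not, because q is a parent of u_k but not of y. ∎

### C.2 Proof of Lemma 1

Call a linear order *proper* if it extends ≺ and every one-way edge points forward in it.

**Lemma C.1.** *Under (C1) and (C2), every admissible DAG has a proper topological order.*

*Proof.* Let H be admissible, and let a → b be a one-way edge not in H. Suppose that inserting it destroys admissibility. Then H ∪ ≺ has a directed path from b to a.

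Fix a linear extension α of H ∪ ≺. Subdivide each order step of the path into immediate relations, which are possible edges by Assumption 2. Hence there is a path from b to a of possible edges that point forward in α. Let b = v_1, …, v_m = a be a shortest one. We have m ≥ 3, since b → a is not possible.

If v_i ∼ v_{i+1} for some i ≥ 2, then (C1) makes v_{i−1} → v_{i+1} possible, which shortens the path. So v_2 → … → v_m → v_1 consists of one-way edges. As v_1 → v_2 is possible, this contradicts (C2).

We can therefore insert all one-way edges in turn and obtain an admissible DAG H′. Any linear extension of H′ ∪ ≺ is as required. ∎

For a proper order α, let M_α be the admissible DAG formed by all possible edges that point forward in α.

**Lemma C.2.** *Under (C1) and (C2), the DAGs M_α are all Markov equivalent.*

*Proof.* The proper orders are the linear extensions of one partial order. Any two are therefore connected by swaps of consecutive nodes, passing only through proper orders.

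Consider such a swap of b and c. No one-way edge joins them. If no possible edge joins them, M_α is unchanged. Otherwise b ∼ c, and by (C1) they have the same possible parents among the nodes preceding both. The swap then reverses a covered edge, and (B3) applies. ∎

*Proof of Lemma 1.* Under (C1) and (C2), every maximal admissible DAG equals some M_α by Lemma C.1, and Lemma C.2 gives the equivalence.

For the converse, it suffices to find an admissible G and a maximal admissible H with G ≰ H. A maximal admissible supergraph of G is then not equivalent to H.

Suppose that (C1) fails at a, b, c. Then G = R ∪ {a → b, c → b} and R ∪ {a → b, b → c} are both admissible. Extend the latter to a maximal H. The nodes a and c are not adjacent in H, since a → c is not possible and c → a would close a cycle. Some set thus d-separates them in H, and this set must contain b. It does not d-separate them in G.

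Suppose that (C2) fails at a, b. Extend R ∪ {b → a} to a maximal H. Some one-way edge e on the path from a to b is missing from H, so its endpoints are not adjacent in H. Take G = R ∪ {e} and apply (B1). ∎

### C.3 Proof of Theorem 1

The following lemma is essentially due to Chickering (2002). We include a short proof.

**Lemma C.3.** *Let G ≤ H, and let α be a topological order of H with last node y. Let d be the first G-descendant of y in α. Let z be a G-child of y that is a G-ancestor of d, and suppose that y → z is the only directed path from y to z in G. Put*

Π = (pa_G(y) ∪ pa_G(z)) ∖ {y}.

*Obtain G′ from G by giving z the parents Π and y the parents Π ∪ {z}. Then G′ ≤ H.*

*Proof.* The assumption on directed paths ensures that G′ is a DAG. Fix a node v, put S = pre(v) ∪ {v}, and let A be the set of G-ancestors of S. We verify the separation in (B1) for G′, using (B2).

If d ∉ S, then A contains neither y nor z. So G and G′ have the same ancestral subgraph for S, and the separation carries over.

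If d ∈ S, then A contains Π ∪ {y, z}, so A is also ancestral in G′. In the moral graph of G[A], every node of Π ∪ {z} is a neighbour of y. Hence every new edge in the moral graph of G′[A] joins two old neighbours of y.

- If v = y, the required separation says that all neighbours of y lie in pa_H(y). This remains true, as y gains no neighbour.
- If v ≠ y, then y ∉ S. A path that avoids pa_H(v) and uses new edges can be rerouted through y. The new edges thus create no connection that avoids pa_H(v). ∎

*Proof of Theorem 1.* Let G ≤ H be admissible, and fix a proper topological order α of H. We modify G while shrinking an initial segment U of α, starting from U = V. We maintain the following invariants:

- G is admissible and U is ancestral in G;
- every node outside U has the same parents in G and H;
- G[U] ≤ H[U].

When U is empty, G = H. Let y be the last node of U in α. It is maximal in U with respect to ≺.

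*Case 1: y has no child in G[U].* Then pa_G(y) ⊆ pa_H(y) by (B1). Insert the missing parents one at a time. These edges are possible because they occur in H. They close no cycle in G ∪ ≺, because no directed path leads from y back into U. Remove y from U. The invariants are preserved, as the remaining set is ancestral in both DAGs.

*Case 2: y has a child in G[U].* We work within U. By Lemma C.1, fix a proper topological order τ of G. Let d be the first descendant of y in α. Among the children of y that are ancestors of d, let z be the first in τ. By (B1), H contains z → y, so y ∼ z.

*Claim: y → z is the only directed path from y to z in G[U] ∪ ≺.*

Suppose that there is another path π. Subdivide its order steps into immediate relations. By Assumption 2, every step of π is then a possible edge. If all steps were edges of G, the second node of π would contradict the choice of z.

Let the step from u to w be the first that is not an edge of G. Then u ≺ w is immediate, and u → w is not required. Moreover, u is a descendant of y, and u ≠ y because y is maximal. Therefore

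y < u < w ≤ z ≤ d in τ, and d ≤ u < w < y in α.

These inequalities show that y, u, w, d are distinct. We show that the five pairs other than {u, w} are free. Both orders are proper, so:

(∗) If two nodes are joined by a possible edge and are ordered differently by τ and α, they form a free pair.

First, move backwards along π from z, where z ∼ y. Suppose that b ∼ y, and that a ≠ y is the node before b on π. As y ≺ a does not hold, (C1) makes a → y possible, and (∗) gives a ∼ y. By induction, u ∼ y and w ∼ y.

Second, take a directed path in G from y to d. Each of its nodes other than d precedes d in τ and follows d in α. Its penultimate node forms a free pair with d, by (∗). If b ∼ d and a → b is on the path, then (C1) makes a → d possible, and (∗) gives a ∼ d. By induction, y ∼ d.

Third, apply (C1) to the possible edges u → y and w → y and the free pair y ∼ d. Since u and w precede d in τ, the edges u → d and w → d are possible. By (∗), u ∼ d and w ∼ d.

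This contradicts (C3) and proves the claim.

By the claim, G[U] ∪ ≺ has a linear extension in which y immediately precedes z. Append the nodes outside U in the order α. All nodes of the set Π of Lemma C.3 precede y in this order, so by (C1) each is a possible parent of both y and z.

Insert the missing edges from Π into y and z, one at a time. The edge y → z is now covered, and we reverse it. The chosen order shows that each insertion is admissible. The same order with y and z swapped shows that the reversal is admissible, because y ∼ z.

By Lemma C.3 the invariants are preserved. The node y has lost one child and gained none, so after finitely many repetitions we reach Case 1. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 2(i)

A baseline extension adds free pairs within W, adds all one-way edges from W to V, and adds no order relations. It thus preserves regularity and Assumption 2, and it suffices to treat K itself. Let G be the true DAG. We work on the event that local consistency holds for all of the finitely many insertions.

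Let H belong to the class at which the forward phase stops, and let α be a proper topological order of H. Write P_v for the parents of v in M_α. Inserting any edge of M_α into H is admissible, and none of these insertions improves the score. By faithfulness and composition,

v ⊥_G P_v ∖ pa_H(v) | pa_H(v).

By Lemmas C.1 and C.2 we have G ≤ M_α, so v ⊥_G pre(v) ∖ P_v | P_v. Contraction and (B1) give G ≤ H.

An improving deletion of x → v satisfies v ⊥_G x | pa(v) ∖ {x}. By contraction, it preserves G ≤ H. So G ≤ H also holds for H in the final class.

Suppose that this H is not equivalent to G. Then the sequence of Theorem 1 contains an insertion. Let the last insertion lead from H′ to H″. We have H″ ∈ [H], H′ is admissible, and G ≤ H′. The deletion from H″ to H′ is therefore available and improves the score, a contradiction. ∎

### D.2 Directing the forward phase

Let K′ be knowledge on a node set V′. Introduce a set S of 2|V′| + 2 new nodes, called *keys*. These are two *private* keys s_v and s′_v for each v ∈ V′, and two further keys t and t′. For a DAG B on V′, let B⁺ be B together with all edges from S to V′.

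Choose any V_1 ⊆ V′ that contains the endpoints of all required edges. Let K⁺ consist of K′ and a ban on all edges from V_1 into S.

**Lemma D.1.** *Let G and H be admissible for K′, with H rigid and insertion-stable for G. There is a non-empty open set of strictly positive faithful distributions in a multinomial model of G⁺ on which, with probability tending to one, the forward phase under K⁺ ends at {H⁺}. Moreover:*

*(a) If G ≰ H, the output is not the class of G⁺.*

*(b) If H is deletion-stable for G, the output is {H⁺}, also when the phases are repeated.*

*Proof.* Call the conditional mutual information I(v; x | pa(v)) the *gain* of inserting x → v. By the law of large numbers, the change in BIC divided by the sample size converges to the gain. It thus suffices to control which insertions have the largest gain.

*The distribution.* Each variable is a vector of bits. The joint distribution is a product of independent *components*, each of which assigns one bit to some of the nodes. There are five levels of components.

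At levels 1 to 4, the bits of keys are independent and uniform. Sums are modulo 2, and each occurrence of ε is an independent Bernoulli(1/4) bit. Within a component, we use the name of a node for its bit.

1. For each v ∈ V′: v = s_v + ε.
2. For each v ∈ V′: v = s′_v + ε.
3. For each edge a → b of H outside R: a = t + t′ + ε and b = t + t′ + s_b + ε.
4. For each v ∈ V′ and each key s ≠ s_v: v = s_v + s + ε.
5. One strictly positive binary distribution faithful to G⁺, which exists by (B5).

Every component is strictly positive and Markov to G⁺. Conditional mutual information is additive over components. So the product is faithful to G⁺, and it remains so when components are repeated independently.

Repeat each component of level j a total of m_j times. There are only finitely many triples (v, x, pa(v)). Hence we can choose m_5 = 1, and then m_4, m_3, m_2, m_1 in turn, so large that total gains compare lexicographically by level, with level 1 first.

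We use the following observation. Suppose that the bits on a set J = pa(v) ∪ {v, x} have a density proportional to 1 + θχ_T. Here θ ≠ 0, and χ_T = ±1 is the parity of a set T ⊆ J with |T| ≥ 2. The gain of x → v is then positive exactly when v, x ∈ T. Indeed, the density factorises if v or x lies outside T. Otherwise, given the other bits, v and x are each uniform and their sum is biased.

A component of level 1, 2 or 4 has a single biased parity, on {v, s_v}, {v, s′_v} or {v, s_v, s} respectively. A component of level 3 has exactly three, on {a, t, t′}, {b, s_b, t, t′} and {a, b, s_b}.

*Stage 1.* The insertions with positive gain at level 1 are those between s_v and v, so all of these edges are inserted first. If v ∈ V_1, the edge points into v. Otherwise it forms a connected component by itself, and the class contains both orientations.

*Stage 2.* The insertions with positive gain at level 2 are those between s′_v and v. They have equal gain at that level and no gain at level 3. At level 4, such an insertion has positive gain only if it is s′_v → v and s_v is already a parent of v. This option is available, so it is chosen. At the end of the stage, the graph consists of R and all the v-structures s_v → v ← s′_v.

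*Stage 3.* Suppose that the current DAG consists of these v-structures and a proper subgraph of H that contains R. Because of the private keys it has no covered edge, so it is alone in its class. Levels 1 and 2 offer no further gain.

No node has t or t′ as a parent, and keys have no parents. Hence the only level-3 parities that can be contained in J are the sets {a, b, s_b}. A positive gain requires an insertion between two of these nodes whose head already has the third as a parent. The head cannot be s_b, which has no parents. It cannot be a, which has neither b nor s_b as a parent. So the insertion is a → b.

Thus the insertions with positive gain at level 3 are exactly the missing edges of H. They are admissible, and they are all inserted before any other edge.

*Stage 4.* Suppose that the current DAG contains H and the private-key edges, and is a proper subgraph of H⁺. No edge out of a key is covered, since each node of V′ has at least two parents. A covered edge within V′ is also covered in H. The current DAG is therefore rigid.

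Every missing edge s → v from a key has positive gain at level 4. Every insertion outside H⁺ has zero gain at levels 1 to 4:

- An insertion into a key has |J| = 2. All biased parities of size two belong to pairs that are already adjacent.
- Two nodes of V′ share a component of these levels only if they are adjacent in H.

Hence the search inserts only edges of H⁺, until it reaches H⁺.

*Termination.* At H⁺, an insertion from V′ into S closes a cycle, and an insertion within S has zero gain. For subsets of V′, d-separation in G⁺ given C ∪ S is equivalent to d-separation in G given C. Insertion-stability therefore shows that every admissible insertion within V′ has zero gain. By (B4), the forward phase stops.

At each step, the stated insertions had strictly larger gain than all insertions of other kinds. The final zero gains follow from d-separations in G⁺. The conclusion thus holds in a neighbourhood of our distribution within the model of G⁺.

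*(a)* If G ≰ H, conditioning on S shows that G⁺ ≰ H⁺. Every DAG B reached in the backward phase satisfies B ≤ H⁺, so it is not equivalent to G⁺.

*(b)* The edges from S are present in G⁺, so deleting one does not improve the score. For edges within V′, the same follows from deletion-stability by conditioning on S. Neither phase can leave {H⁺}. ∎

### D.3 Proof of Theorem 2(ii)

In both cases below we add a set W_0 of baseline variables. We then apply Lemma D.1 with V′ = V ∪ W_0 and V_1 = V, so that K⁺ is the baseline extension with W = W_0 ∪ S.

*Case 1: (C1) or (C2) fails.* The proof of Lemma 1 provides an admissible G and a maximal admissible H with G ≰ H. Let W_0 = {r_v : v ∈ V}. Leave these nodes isolated in G, and add r_v → v to H for every v. We still have G ≰ H.

No edge of H within V is now covered, and the edges r_v → v cannot be reversed. So H is rigid. By maximality, every admissible insertion involves a node r_v, which is isolated in G. So H is insertion-stable, and Lemma D.1(a) applies. Here |W| = 5|V| + 2.

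*Case 2: (C1) holds, and (C3) fails at X = {y, u, w, d}.* Let L be the set of nodes outside X that lie below some node of X in ≺. The only comparable pair in X is u ≺ w, and it is immediate. Hence no node of L lies above a node of X. We can therefore extend ≺ by listing L first, then X in any order with u before w, and then the remaining nodes.

No required edge lies within X. Let Π ⊆ L be the set of tails of required edges into X. Applying (C1) along the free pairs of X shows that every node of Π is a possible parent of every node of X. Applying it to u → y and y ∼ w shows that u → w is possible.

Let W_0 = {p_1, q, r}, and identify u with u_1 in Example 1. Define

G = R ∪ {all edges from Π to X} ∪ G_1,

H = R ∪ {all edges from Π to X} ∪ H_1.

Both are admissible: place W_0 first, and list X as y, u, w, d for G and as d, u, w, y for H.

We check G ≤ H by (B1), using the latter order. A node outside X has the same parents in both DAGs, and none of its predecessors is its descendant in G. So its separation holds. For a node of X, the relevant ancestors lie in W_0 ∪ L ∪ X. Removing Π from their moral graph disconnects L ∖ Π from W_0 ∪ X, and leaves on W_0 ∪ X the corresponding moral graph for G_1. The separation thus follows from G_1 ≤ H_1. Since G ≤ H, the DAG H is insertion-stable.

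The edges from Π to X are present in G. The connecting paths found in Section C.1 stay open when Π is added to the conditioning set. So H is deletion-stable.

Finally, H is rigid. Edges into nodes outside X are required. An edge from Π into X is not covered, since its head has a parent in W_0 and its tail has none. An edge of H_1 that is covered in H is also covered in H_1, so it is u → w, whose reverse is not possible.

As H ≠ G, Lemma D.1(b) shows that the output is wrong. Here |W| = 2|V| + 11 ≤ 5|V| + 2. ∎

### D.4 Proofs of the corollaries

*Corollary 1.* Condition (C3) holds, so the first statement follows from Theorem 2 and Lemma 1. If F = ∅, then a → c is possible unless c ≺ a, and the one-way edges are exactly the pairs of ≺. This gives (C1) and (C2). ∎

*Corollary 2.* Here ≺ is empty. The block form clearly satisfies (C1) and (C2).

Conversely, under (C1) the relation "equal or free" is an equivalence relation. The nodes of one class have the same possible parents outside that class. A directed cycle among the classes would therefore give a directed cycle of one-way edges, contrary to (C2). Ordering the classes topologically yields the block form.

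For the last statement, start from the possible edges and apply the following rules until nothing changes:

- If a → b is possible, b ∼ c and a ≠ c, make a → c possible.
- If a → b lies on a directed cycle of possible edges, make b → a possible.

The result satisfies (C1) and (C2). Any set of possible edges in block form is closed under both rules. So every safe relaxation of F permits all the edges that were added. There are fewer than |V|² additions, each found in polynomial time. ∎

*Corollary 3.* Conditions (C1) and (C2) hold because F = ∅, and the free pairs are the incomparable pairs. Suppose that u ≺ w is the only comparable pair among u, w, y, d. Every node between u and w is incomparable to y and d, so we may take u ≺ w to be immediate. Thus (iii) is equivalent to (C3), and Theorem 2 shows that it is equivalent to (i).

Theorem 1 shows that (iii) implies (ii). If (iii) fails, Case 2 of Section D.3 gives admissible G ≤ H with G ≠ H, where H is rigid and deletion-stable. The last step of an admissible sequence from G to H could be neither a reversal nor an insertion. So (ii) fails. ∎

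*Corollary 4.* Apply Lemma D.1(b) to G_k and H_k, with n = 2k + 5 and V_1 = ∅. Its hypotheses follow from Section C.1, and K⁺ consists of the single constraint. ∎

*Corollary 5.* No insertion or deletion improves the score at the true class, so the positive statements are unaffected. The negative statements in Corollaries 3 and 4 already use Lemma D.1(b). It remains to meet the hypotheses of that part, with G ≠ H, for an unsafe set of forbidden edges. All nodes not mentioned below are isolated in both DAGs.

Suppose that (C1) fails at a, b, c. Add a baseline variable r, and put

G = {a → b, c → b, r → b},  H = {a → b, r → b, b → c, r → c}.

H has no covered edge. The only admissible insertion among these four nodes is r → a, and a ⊥_G r. The edge r → c cannot be deleted, since r and c are d-connected given b. The other edges of H join nodes that are adjacent in G.

Suppose instead that (C1) holds and (C2) fails. Take a shortest directed cycle v_1 → … → v_m → v_1 of possible edges that contains a one-way edge. Then m ≥ 3. If a one-way edge a → b on the cycle were followed by a free pair b ∼ c, then (C1) would make a → c a one-way edge and shorten the cycle. So all its edges are one-way. Put

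G = {v_m → v_1 → … → v_{m−1}},  H = {v_1 → … → v_m}.

H is rigid. A forward chord of H would shorten the cycle, and a backward chord would close a directed cycle in H. So H is insertion-stable. Every node has at most one parent in H, and any two nodes of the cycle are marginally d-connected in G. So H is deletion-stable. ∎
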